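# An elementary proof of the Tsaig–Donoho bound for breakdown of local equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be an $n\times m$ matrix whose columns are independent and uniform on the unit sphere, with $m/n\to A>1$. Local equivalence holds at an index set $I$ if $\ell^1$ minimization recovers every vector supported in $I$. Tsaig and Donoho sketched a conditional theorem about its failure. Suppose that the scaled value of a certain random linear program has a limit $v_0$, and that $\rho$ solves $\sqrt\rho/(1-\sqrt\rho)=\sqrt{\pi/2}\,v_0(A-\rho)$. Then local equivalence fails, with probability tending to one, at any set of at least $(\rho+\varepsilon)n$ indices chosen independently of $\Phi$.

We give a short and complete proof, valid at every root of the equation. We also verify the hypothesis on $v_0$ by a direct calculation. The tools are rotational invariance, the law of large numbers, Markov's inequality and elementary linear programming. No limit theorem for eigenvalues, concentration of measure theorem or Gaussian comparison inequality is invoked.

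*Keywords:* Basis pursuit; Local equivalence; Sectional threshold; Uniform spherical ensemble; Random linear programs

## 1. Introduction

Basis pursuit is a bargain hunter. Offered many ways to assemble a signal from the columns of a matrix, it takes the cheapest, with prices measured in the $\ell^1$ norm. Often the cheapest offer is also the sparsest. To show that this good fortune has limits, one needs a sparse combination of columns that costs a great deal and delivers very little, so that the remaining columns can underbid it.

### 1.1. Local equivalence

For an $n\times m$ matrix $\Phi$ and $y\in\mathbf R^n$, basis pursuit [2] solves

$$(P_1)\qquad \min\|\alpha\|_1\quad\text{subject to }\Phi\alpha=y .$$

We write $\operatorname{val}(\Phi,y)$ for the minimum, and $\Phi_I$ for the submatrix with columns indexed by $I$. The following notions come from [1].

**Definition 1.1.** *Local equivalence* holds at $I$ if every $\alpha_0$ supported in $I$ is the unique solution of $(P_1)$ for $y=\Phi\alpha_0$.

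**Definition 1.2.** A matrix from the *uniform spherical ensemble* (USE) has independent columns, uniform on $\mathbf S^{n-1}$. For such a matrix, $V_{n,m}=\operatorname{val}(\Phi,y)$, where $y$ is an independent uniform unit vector. The median of $V_{n,m}$ is $v(n,m)$.

### 1.2. Earlier work

Tsaig and Donoho [1, Theorem 1] bounded the size of a set at which local equivalence can typically hold, assuming a scaling law for $V_{n,m}$. Their derivation perturbs a sparse vector along the lowest eigenvector of $\Phi_I^{\mathrm T}\Phi_I$. It relies on the limit of the smallest Wishart eigenvalue, transferred to the USE, and on concentration of $V_{n,m}$ about its median, which is asserted without proof. Two other steps need further argument. The eigenvector is treated as uniform on the sphere, which is not exact for the USE: for two columns it is proportional to $(1,\pm1)$. Also, the two sides of the threshold equation are taken to cross at a root, although both increase with $\rho$.

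The breakdown point of local equivalence is now usually called the sectional threshold. Donoho [3] and Stojnic [4] bounded it from below. Stojnic [5] gave a different upper bound for Gaussian matrices, using the exact threshold for a fixed sign pattern and the Sherrington–Kirkpatrick ground state energy. We do not try to improve on that bound. We know of no other proof of the theorem of [1] as stated.

Limits of the kind assumed in [1] are now accessible by Gaussian comparison and by approximate message passing; see [6–8] for closely related quantities. Kur and Pathak [9] studied the Gaussian analogue of $V_{n,m}$ when $m/n$ grows at least polylogarithmically, using Fleury's description [10] of the facets of a Gaussian polytope.

### 1.3. Our approach

We keep the plan of [1]: find coefficients on $I$ with large $\ell^1$ norm and small image, and represent that image off $I$. Three devices make it elementary.

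- The eigenvector is replaced by a telescoping sum with a fixed number of terms. It comes from the first few steps of the Golub–Kahan reduction [11], which Silverstein [12] applied to Gaussian matrices. In effect we prove only the easy half of his theorem.
- The $\varepsilon n$ surplus columns of $I$ are projected out. This gives a strict margin at any root, with no use of continuity or monotonicity of $v_0$.
- Concentration of measure is replaced by the fact that exactly one basis of the linear program is optimal. The resulting moment identity is that of Campi and Garatti [13], and summation over candidate facets is classical [14]. We combine it with a conditional density, akin to Fleury's, and read off $v_0$. We claim no priority for the value of this limit.

### 1.4. Contents

Section 2 proves the theorem with its hypothesis read as convergence in probability. Section 3 shows that the hypothesis always holds, which also covers the reading in terms of medians. Section 4 concludes.

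## 2. The upper bound

### 2.1. Form of the bound

The hypothesis is that, for $B>1$,

$$V_{n,\lfloor Bn\rfloor}/\sqrt n\ \to_P\ v_0(B)\in(0,\infty),\qquad n\to\infty. \tag{2.1}$$

This is condition (2.9) of [1], with the factor $n^{-1/2}$ restored from Eq. (2.1) there. That condition attaches the symbol $\to_P$ to the median, so it might also be read as concerning the median alone. Section 3 shows that the two readings agree, and that there is no finite limit for $B\le1$.

Let $m/n\to A$. Let $\rho=\rho_{L^+}$ be any solution of

$$\frac{\sqrt\rho}{1-\sqrt\rho}=\sqrt{\frac\pi2}\;v_0(A-\rho), \tag{2.2}$$

so that $0<\rho<1$ and $A-\rho>1$. We are to show that local equivalence fails at sets of size at least $(\rho+\varepsilon)n$.

Call a matrix *Gaussian* if its entries are independent $N(0,1)$ variables. We generate $\Phi$ by normalizing the columns $g_1,\dots,g_m$ of a Gaussian matrix $G$. Since $E(\|g_j\|_2^2/n-1)^4=O(n^{-2})$ and $m=O(n)$, Markov's inequality and a union bound give

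$$\max_j\bigl|\,\|g_j\|_2/\sqrt n-1\bigr|\to_P0. \tag{2.3}$$

If $y\neq0$ is independent of $G$, rotational invariance shows that $V=\operatorname{val}(\Phi,y)/\|y\|_2$ has the law of $V_{n,m}$. By (2.3),

$$\operatorname{val}(G,y)=(1+o_P(1))\,\|y\|_2\,V/\sqrt n. \tag{2.4}$$

### 2.2. An expensive vector with a small image

**Lemma 2.1.** *Let $H$ be an $N\times k$ Gaussian matrix, where $N/n\to a^2$, $k/n\to b^2$ and $a>b>0$. Fix $\theta>a-b$. There is a unit vector $x$, depending only on $H$ and on independent auxiliary randomness, such that*

$$\|x\|_1/\sqrt n\to_P\sqrt{2/\pi}\;b,\qquad \operatorname{Prob}\{\|Hx\|_2\le\theta\sqrt n\}\to1 .$$

**Proof.** Apply an orthogonal map on the left that takes the first column of $H$ to $a_1e_1$, with $a_1\sim\chi_N$. The map depends only on that column, so the other columns remain Gaussian. Next apply an orthogonal map on the right, acting on columns $2,\dots,k$, that takes the rest of the first row to $(-b_1,0,\dots,0)$, with $b_1\sim\chi_{k-1}$. This map depends only on that row, so the lower right $(N-1)\times(k-1)$ block remains Gaussian. Repeat on that block.

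After a fixed number $L$ of rounds we have orthogonal matrices $U,O$ such that the first $L$ columns of $UHO$ are

$$a_1e_1,\quad a_2e_2-b_1e_1,\quad\dots,\quad a_Le_L-b_{L-1}e_{L-1},$$

where $a_j\sim\chi_{N-j+1}$ and $b_j\sim\chi_{k-j}$. Add these columns. By the law of large numbers, the unit vector $\xi(H)=O(e_1+\dots+e_L)/\sqrt L$ satisfies

$$\frac{\|H\xi(H)\|_2^2}{n}=\frac{\sum_{j<L}(a_j-b_j)^2+a_L^2}{nL}\ \to_P\ \frac{(L-1)(a-b)^2+a^2}{L}.$$

Choose $L$ so that the limit is below $\theta^2$.

Now let $Q$ be an independent uniform $k\times k$ orthogonal matrix, and put $x=Q\,\xi(HQ)$. The matrix $HQ$ is Gaussian and independent of $Q$. Hence $Hx=(HQ)\,\xi(HQ)$ obeys the required bound, and $x$ is uniform on $\mathbf S^{k-1}$. Thus $x$ has the law of $Z/\|Z\|_2$ for a Gaussian vector $Z$, and the law of large numbers gives $\|x\|_1/\sqrt k\to_P\sqrt{2/\pi}$. $\square$

### 2.3. Derivation of the bound

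We show that the probability of local equivalence tends to zero. Decreasing $\varepsilon$ strengthens this claim, so assume $\varepsilon<1-\rho$. Local equivalence passes to subsets, the columns are exchangeable, and $I$ is independent of $\Phi$. It therefore suffices to treat one fixed disjoint union

$$I=I_0\cup I_1,\qquad |I_0|=k=\lfloor\rho n\rfloor,\qquad |I_1|=\ell=\lfloor\varepsilon n\rfloor .$$

Put $N=n-\ell$ and $B=A-\rho$. Choose an $N\times n$ matrix $P$, depending only on $G_{I_1}$, with orthonormal rows and with kernel equal to the range of $G_{I_1}$. Then

$$H=PG_{I_0}\qquad\text{and}\qquad K=PG_{I^c}$$

are independent Gaussian matrices with $N$ rows. Because $B>1$,

$$\frac{m-k-\ell}{N}\to\frac{B-\varepsilon}{1-\varepsilon}>B,$$

so $K$ has at least $\lfloor BN\rfloor$ columns for large $n$.

Take $x$ from Lemma 2.1, with $a=\sqrt{1-\varepsilon}$, $b=\sqrt\rho$ and

$$\sqrt{1-\varepsilon}-\sqrt\rho<\theta<1-\sqrt\rho .$$

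The vector $Hx$ is almost surely nonzero, and it is independent of $K$. Apply (2.4) and (2.1), in dimension $N$, to the first $\lfloor BN\rfloor$ columns of $K$. This gives a vector $d$ with

$$Kd=Hx,\qquad \|d\|_1=(v_0(B)+o_P(1))\,\|Hx\|_2 .$$

By the lemma and (2.2),

$$\frac{\|d\|_1}{\|x\|_1}\le\frac{v_0(B)\,\theta}{\sqrt{2/\pi}\,\sqrt\rho}+o_P(1)=\frac{\theta}{1-\sqrt\rho}+o_P(1), \tag{2.5}$$

and the constant on the right is less than one.

Since $P(G_{I^c}d-G_{I_0}x)=0$, there is a vector $x'$ with

$$G_{I_0}x+G_{I_1}x'=G_{I^c}d .$$

Substituting $g_j=\|g_j\|_2\,\phi_j$, where $\phi_j$ is the $j$th column of $\Phi$, turns this into $\Phi\alpha_0=\Phi\alpha_1$. Here $\alpha_0$ is supported in $I$ and $\alpha_1$ in $I^c$. The entries arising from $x'$ can only increase $\|\alpha_0\|_1$, so (2.3) gives

$$\frac{\|\alpha_1\|_1}{\|\alpha_0\|_1}\le(1+o_P(1))\,\frac{\|d\|_1}{\|x\|_1}.$$

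By (2.5) this is below one with probability tending to one, and then $\alpha_0$ does not solve $(P_1)$. We have proved the theorem of Tsaig and Donoho.

**Theorem 1.** *Let $\Phi$ be drawn from the USE with $m/n\to A$. Assume (2.1), let $\rho_{L^+}$ be any solution of (2.2), and fix $\varepsilon>0$. The probability that local equivalence fails at $I$ tends to one, uniformly over sets $I$ that are independent of $\Phi$ and satisfy $|I|\ge(\rho_{L^+}+\varepsilon)n$. In particular, it is at least $1-\varepsilon$ for all large $n$.*

## 3. Behavior of $V_{n,m}$

Let $h(\tau)=\operatorname{Prob}\{|Z|\le\tau\}$ for $Z\sim N(0,1)$. Given $B>1$, define $t>0$ and $v_*(B)$ by

$$h(t)=1-\frac1B,\qquad v_*(B)=\sqrt{\frac{B\,h'(t)}{t}-1}. \tag{3.1}$$

The quantity

$$\frac{t}{B\,h'(t)}=\frac{t\,(1-h(t))}{h'(t)}=\int_0^\infty e^{-s-s^2/(2t^2)}\,ds$$

increases continuously from $0$ to $1$ as $t$ runs over $(0,\infty)$. So $v_*$ is positive, continuous and decreasing, and $v_*(B)\to\infty$ as $B\downarrow1$.

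We show that $V_{n,m}/\sqrt n\to_P v_*(B)$ when $m/n\to B$. Let $g_0$ be a Gaussian vector independent of $G$, and put $W=\operatorname{val}(G,g_0)$. By (2.4), it suffices to prove that $W^2/n\to_P v_*(B)^2$.

### 3.1. Exactly one optimal basis

Almost surely, any $n$ of the vectors $g_0,\dots,g_m$ are linearly independent. For each $n$-element set $J\subset\{1,\dots,m\}$, the system $G\alpha=g_0$ then has a unique solution $\alpha^J$ supported in $J$, and its entries on $J$ are nonzero. Define $u_J\in\mathbf R^n$, $W_J$ and $T_J$ by

$$\langle u_J,g_j\rangle=\operatorname{sgn}\alpha^J_j\quad(j\in J),\qquad W_J=\|\alpha^J\|_1=\langle u_J,g_0\rangle,\qquad T_J=1/\|u_J\|_2 .$$

By linear programming duality, a feasible $\alpha$ is optimal if and only if some vector $G^{\mathrm T}u$ is a subgradient of the $\ell^1$ norm at $\alpha$. At $\alpha^J$ this forces $u=u_J$. Hence $\alpha^J$ is optimal if and only if

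$$|\langle u_J,g_j\rangle|\le1\quad\text{for all }j\in\{1,\dots,m\}\setminus J. \tag{3.2}$$

These $g_j$ are independent of $(W_J,u_J)$. So, given that pair, (3.2) has probability $h(T_J)^{m-n}$, and almost surely none of its inequalities is an equality.

At least one $J$ satisfies (3.2), since the linear program has a basic optimal solution. For that $J$, every feasible $\alpha$ obeys

$$W_J=\sum_j\alpha_j\langle u_J,g_j\rangle\le\|\alpha\|_1,$$

with strict inequality unless $\alpha$ is supported in $J$. Thus exactly one $J$ satisfies (3.2).

Write $(W,T)$ for the pair $(W_J,T_J)$ at this optimal set, and $(W',T')$ for the pair at the fixed set $\{1,\dots,n\}$. Summing over $J$ gives, for every measurable $f\ge0$,

$$E f(W,T)=\binom mn\,E\bigl[f(W',T')\,h(T')^{m-n}\bigr]. \tag{3.3}$$

The law of $T'$ does not depend on $m$. Taking $f=1$ therefore gives $E\,h(T')^{m-n}=1/\binom mn$ for every $m\ge n$. Using (3.3) again,

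$$E\,h(T)^r=\binom mn\Big/\binom{m+r}{n}\to\Bigl(1-\frac1B\Bigr)^r,\qquad r=1,2 .$$

So $h(T)$ has mean tending to $h(t)$ and variance tending to zero. Since $h$ is strictly increasing,

$$T\to_P t. \tag{3.4}$$

### 3.2. The law of $T$ given $W$

Take $J=\{1,\dots,n\}$ and $M=[g_0,g_1,\dots,g_n]$. The kernel of $M$ is spanned by $(-1,\alpha^J_1,\dots,\alpha^J_n)$. It therefore determines the vector

$$z=M^{\mathrm T}u_J=(W',\operatorname{sgn}\alpha^J_1,\dots,\operatorname{sgn}\alpha^J_n),\qquad \|z\|_2^2=n+W'^2 .$$

Write $M=S^{1/2}R$, where $S=MM^{\mathrm T}$ and $R$ has orthonormal rows. Orthogonal maps applied on the right preserve the law of $M$ and leave $S$ unchanged. So $R$ is uniformly distributed given $S$, and the two are independent. Since $\ker M=\ker R$, both $z$ and $W'$ are functions of $R$.

We have $u_J=S^{-1/2}Rz$, and $e=Rz/\|z\|_2$ is a unit vector because $z$ lies in the row space of $R$. Consequently

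$$(n+W'^2)\,T'^2=\frac1{e^{\mathrm T}S^{-1}e}.$$

The law of $S$ is invariant under orthogonal conjugation. Given $R$, the right side thus has the law of $1/(S^{-1})_{11}$. This is the squared distance in $\mathbf R^{n+1}$ from the first row of $M$ to the span of the other $n-1$ rows, so it is a $\chi^2_2$ variable.

Given $W'=w$, then, $T'$ has density proportional to $\tau e^{-(n+w^2)\tau^2/2}$. By (3.3), the density of $T$ given $W=w$ is

$$p_w(\tau)\ \propto\ \tau\,e^{-(n+w^2)\tau^2/2}\,h(\tau)^{m-n},\qquad\tau>0. \tag{3.5}$$

### 3.3. The limit

We know from (3.4) that $T$ is near $t$. The density (3.5) permits this only when $w^2/n$ is near $v_*(B)^2$. Indeed,

$$(\log p_w)'(\tau)=n\tau\Bigl(\psi_n(\tau)-\frac{w^2}{n}\Bigr),\qquad \psi_n(\tau)=\frac1{n\tau^2}+\frac{m-n}{n}\,\frac{h'(\tau)}{\tau h(\tau)}-1 .$$

The functions $\psi_n$ converge locally uniformly on $(0,\infty)$ to a continuous function. By (3.1), its value at $t$ is $v_*(B)^2$. Given $\eta>0$, choose $0<\gamma<t/4$ so that, for all large $n$,

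$$|\psi_n-v_*(B)^2|\le\eta/2\quad\text{on }[t-2\gamma,t+2\gamma].$$

Suppose $|w^2/n-v_*(B)^2|>\eta$. On this interval $(\log p_w)'$ then has a constant sign $\sigma\in\{\pm1\}$ and modulus at least $nt\eta/4$. Hence

$$p_w(\tau)\le e^{-nt\eta\gamma/4}\,p_w(\tau+\sigma\gamma)\qquad\text{for }|\tau-t|\le\gamma .$$

Integrating in $\tau$ gives $\operatorname{Prob}\{|T-t|\le\gamma\mid W=w\}\le e^{-nt\eta\gamma/4}$ for every such $w$. Together with (3.4), this yields

$$\operatorname{Prob}\{|W^2/n-v_*(B)^2|>\eta\}\le\operatorname{Prob}\{|T-t|>\gamma\}+e^{-nt\eta\gamma/4}\to0 .$$

We have proved the following.

**Theorem 2.** *For the USE with $m/n\to B\in(1,\infty)$, we have $V_{n,m}/\sqrt n\to_P v_*(B)$. Consequently $v(n,m)/\sqrt n\to v_*(B)$.*

There is no finite limit for $B\le1$. Deleting columns can only increase $V_{n,m}$, and $v_*(B')\to\infty$ as $B'\downarrow1$.

In particular, if the hypothesis of [1] is assumed only for medians, then $v_0=v_*$ and (2.1) holds. Theorem 1 therefore applies under that reading as well.

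### 3.4. Numerical example

At $B=2,3,4$, formula (3.1) gives $v_*(B)\approx0.94,\ 0.74,\ 0.66$. The curve $0.78/\sqrt{\log B}$, fitted to simulations in [1], takes the same three values to two decimal places.

## 4. Conclusions

Under its stated hypothesis, the Tsaig–Donoho bound follows from one projection and one telescoping sum. The hypothesis follows from uniqueness of the optimal basis and a one-dimensional density.

Together, Theorems 1 and 2 give an unconditional statement for the USE with $m/n\to A$. Suppose that $0<\rho<\min(1,A-1)$ solves (2.2) with $v_0=v_*$. Then, with probability tending to one, local equivalence fails at any independently chosen set of at least $(\rho+\varepsilon)n$ indices. As in [1], this is only an upper bound on the breakdown point, and it applies to those $A$ for which the equation has a solution.
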